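\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}

\title{Group Fairness in Performative Policy Learning:\\ A Short Proof of Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When people adapt to a classifier, the classifier helps determine the base rates of their groups. Somerstep, Ritov and Sun showed that, in a Gaussian model of such adaptation, there are whole manifolds of policies that equalize base rates while satisfying demographic parity, separation and sufficiency. Their proof studies linear systems indexed by the orthogonal group and intersections of spheres with hyperplanes. We prove the same theorem by writing down the policies and checking four inner products. The proof replaces their non-collinearity hypothesis with a weaker condition. A variant of the construction handles groups that differ in both initial features and costs of improvement, a case they left open.
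\end{abstract}

\section{Introduction}

A scoring rule used in hiring or lending tells applicants which of their attributes are worth improving. If the improvements are real, the rule changes the outcomes it is meant to predict. This matters for fairness, because the classical conflicts between demographic parity, separation and sufficiency arise from unequal base rates \cite{chouldechova,kleinberg}. A rule that moves base rates may be able to remove the conflict.

Somerstep, Ritov and Sun \cite{srs} made this precise. Their main theorem \cite[Theorem 3.7]{srs} concerns two groups of strategic agents with $d_m$ manipulable and $d_u$ nonmanipulable features. If the groups differ in their initial features, or in their costs of improvement, then there is a product of manifolds, of dimensions $d_m-2$ and $d_u-2$, on which every policy equalizes base rates and meets all three criteria. This paper makes two contributions.
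\begin{enumerate}
\item We give a short, self-contained proof of that theorem under weaker hypotheses (Theorem \ref{thm:main}). Each kind of disparity is corrected by an explicit formula, which is verified by substitution.
\item We show that the conclusion remains true when both disparities are present (Theorem \ref{thm:both}). This extension is not used in the short proof.
\end{enumerate}
The main simplification is to fix the \emph{difference} between the two groups' weight vectors first. When costs are equal, this difference alone closes the gap in base rates, and the remaining conditions are linear in the \emph{average} of the two weight vectors. A multiple of the true regression vector always solves them.

\subsection{Related Work}

The incompatibility of group fairness criteria in a fixed population was established in \cite{chouldechova,kleinberg}. Populations that react to a predictor are the subject of strategic classification \cite{hardt} and, more generally, of performative prediction \cite{perdomo}. The works \cite{hu,milli} show that unequal costs of reacting can place unequal burdens on groups. The response model used here, in which effort changes the true outcome, goes back to \cite{shavit}.

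A second line of work uses changes in behavior to reconcile competing goals. The authors of \cite{jung} show that equal error rates are consistent with minimizing crime when agents choose whether to offend. The recent work \cite{penn} obtains identical confusion matrices by post-processing a classifier and then adjusting the stakes of classification for each group. In the model considered here the learner chooses only the weights of a linear score, so those results concern a different feasibility problem.

The closest work is \cite{srs}, whose Appendix C.2 contains the only earlier proof of the theorem that we know. We take two ideas from it. The first is to obtain fairness by matching the Gaussian law of the true and predicted scores across groups (Proposition \ref{prop:moments}, reproved below). The second is to offset unequal costs by making squared lengths proportional to the costs on the manipulable features, and exchanging those lengths on the other features. The sum-and-difference substitution is the usual polarization identity. What we add is the closed-form solution for unequal means, a choice of directions for unequal costs that requires no intersection argument, and the treatment of both disparities together.

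\section{Group fairness in causal strategic classification}

We use the model of \cite[Example 3.3 and Assumption 3.5]{srs}. Primes mark \emph{ex-post} quantities, which are observed after the agents have responded.

\begin{example}[Causal strategic classification \cite{shavit,srs}]
\label{ex:model}
An agent has a group $G\in\{A,D\}$ and features $X\in\R^d$. A policy is a pair $\theta=(\theta_A,\theta_D)$ of vectors in $\R^d$. An agent in group $g$ chooses the action $a$ that maximizes $\theta_g^T(X+Ma)-C_g(a)$, and so acquires the features $X'=X+Ma$. Given $X'$ and $G=g$, the response and the prediction are drawn independently as
\[
Y'\sim\mathrm{Ber}[\sigma(\beta^TX')],\qquad \hat Y'\sim\mathrm{Ber}[\sigma(\theta_g^TX')].
\]
Here $\beta\in\R^d$ is fixed, and $\sigma:\R\to(0,1)$ is any measurable link, such as the logistic function.
\end{example}

\begin{assumption}
\label{ass:model}
The costs are $C_g(a)=\frac{c_g}{2}\|a\|^2$ with $c_g>0$. The effort matrix $M$ is a $d\times d$ diagonal matrix with entries in $\{0,1\}$. In group $g$, the features have law $\cN(\mu_g,I)$.
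\end{assumption}

This model and assumption are in force throughout. The fairness requirements are those of \cite[Definitions 2.4 and 2.5]{srs}.

\begin{definition}[Equality of responses and of treatment]
\label{def:fair}
A policy satisfies \emph{equality of responses} if $\mathbb P(Y'=1\mid G=g)$ is the same for both groups. It satisfies \emph{equality of treatment} if the groups have the same acceptance rate $\mathbb P(\hat Y'=1\mid G=g)$, the same false positive and false negative rates, and the same positive and negative predictive values, all computed from $(Y',\hat Y')$.
\end{definition}

Both requirements follow from the agreement of four numbers.

\begin{proposition}
\label{prop:moments}
For $g\in\{A,D\}$, put
\[
\nu_g=\mu_g+\frac{M\theta_g}{c_g},\qquad
\Psi_g=\big(\beta^T\nu_g,\ \ \theta_g^T\nu_g,\ \ \beta^T\theta_g,\ \ \|\theta_g\|^2\big).
\]
If $\Psi_A=\Psi_D$, then $\theta$ satisfies equality of treatment and equality of responses.
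\end{proposition}

\section{Feasibility of equality of treatment and responses}

The policies we construct vary separately on the features that agents can change and on those they cannot. All proofs are in Appendix \ref{app:proofs}.

\begin{definition}[Manipulable and nonmanipulable parts]
Let $V_m$ be the range of $M$ and $V_u$ its kernel, with dimensions $d_m$ and $d_u$. For $x\in\R^d$, write $x_m=Mx$ and $x_u=x-Mx$ for its components in these orthogonal coordinate subspaces.
\end{definition}

\subsection{Feasibility under One Form of Discrimination}

\begin{theorem}[cf.\ {\cite[Theorem 3.7]{srs}}]
\label{thm:main}
Let $d_m,d_u\ge2$, and assume either of the following:
\begin{enumerate}
\item (Unequal means) $c_A=c_D=1$, $\beta^T\mu_A>\beta^T\mu_D$, and $\beta_m,\beta_u\ne0$.
\item (Unequal costs) $\mu_A=\mu_D=0$ and $c_A\ne c_D$.
\end{enumerate}
Then for $j=m,u$ there is a nonempty smooth manifold $\cM_j\subset V_j\times V_j$ of dimension $d_j-2$, such that every policy with
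\[
(\theta_{A,m},\theta_{D,m})\in\cM_m\quad\text{and}\quad(\theta_{A,u},\theta_{D,u})\in\cM_u
\]
satisfies equality of treatment and equality of responses. The manifolds can be taken to be affine spaces in case (1) and spheres in case (2).
\end{theorem}

This contains the original statement. A smooth manifold is a stratified manifold, and $d_j\ge2$ says only that the asserted dimensions are nonnegative. The original assumes that $(\mu_{A,j},-\mu_{D,j})$ and $(\beta_j,-\beta_j)$ are not collinear for $j=m,u$, which implies $\beta_m,\beta_u\neq0$. (For $j=u$ the condition is misprinted with $\beta_m$; the proof in \cite{srs} uses $\beta_u$.) In case (2) non-collinearity cannot hold, since the means vanish. The appendix of \cite{srs} omits it in that case, and so do we.

For case (1), the proof in \cite{srs} splits $\Psi_A=\Psi_D$ into six equations, three on each subspace. It rewrites each equality of norms as $\theta_{A,j}=U\theta_{D,j}$ with $U$ orthogonal, and takes a union of solution sets of linear systems over an admissible class of $U$. One must still check that some such system is consistent, and admissibility does not ensure this. For instance, if $\mu_{A,m}+\mu_{D,m}$ is a nonzero multiple of $\beta_m$, then $U=-I$ is admissible but its system has no solution. For case (2), that proof intersects four spheres with four hyperplanes and determines when all the intersections are nonempty. Our proof needs none of these steps, because it exhibits the solutions.

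\subsection{Feasibility under Both Forms of Discrimination}

The authors of \cite{srs} leave open the case in which means and costs both differ, and give numerical evidence of feasibility. Combining our two constructions settles it in the present model.

\begin{theorem}
\label{thm:both}
Let $d_m,d_u\ge2$ and $\beta_m,\beta_u\ne0$. For arbitrary means $\mu_A,\mu_D$ and costs $c_A,c_D>0$, there are nonempty smooth manifolds $\cM_j\subset V_j\times V_j$ of dimension $d_j-2$, $j=m,u$, such that every policy in $\cM_m\times\cM_u$ satisfies equality of treatment and equality of responses. For any given $t\in\R$, they can be chosen so that $\beta^T\theta_A=\beta^T\theta_D=t\|\beta\|^2$ throughout.
\end{theorem}

Taking $t>0$ gives predicted scores that are positively correlated with the true score. The same policies work in the modified labor market of \cite[Example 3.4]{srs} with identity factor loadings, the choice made in their experiments. There the learner observes the features plus independent $\cN(0,I)$ noise. This doubles the variance of the predicted score in both groups and leaves the other moments unchanged.

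\section{Summary and discussion}

The feasibility theorem of \cite{srs} follows from two explicit families of policies. With unequal means, the disadvantaged group's score puts more weight on manipulable features, and the advantaged group's score makes up for it on nonmanipulable ones. With unequal costs, the weights are adjusted only in directions that do not affect the true response. Using both adjustments corrects the two disparities together.

Like the original theorem, these results concern feasibility. The policies require knowledge of the model, and we do not claim that they minimize risk among fair policies. The arguments also use Gaussian features with a common covariance. It would be useful to know how far that assumption can be relaxed.

\appendix

\section{Proofs for Sections 2 and 3}
\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:moments}}

\begin{proof}
The agent's objective is strictly concave in $a$, with gradient $M\theta_g-c_ga$. So $a=M\theta_g/c_g$, and since $M^2=M$, we have $X'\sim\cN(\nu_g,I)$ in group $g$. The pair $(\beta^TX',\theta_g^TX')$ is therefore Gaussian. Its two means, its covariance and its second variance are the entries of $\Psi_g$, and its first variance is $\|\beta\|^2$. If $\Psi_A=\Psi_D$, this pair has the same law in both groups. The same then holds for $(Y',\hat Y')$, which is drawn from the pair by a rule that does not depend on $g$. Every quantity in Definition \ref{def:fair} is a function of that law.
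\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By Proposition \ref{prop:moments}, it is enough to arrange $\Psi_A=\Psi_D$.

\begin{proof}[Proof for unequal means]
Put $\Delta=\mu_A-\mu_D$ and $\delta=\beta^T\Delta>0$. Write $\theta_A=s+h$ and $\theta_D=s-h$. Then $\nu_A-\nu_D=\Delta+2Mh$ and $\nu_A+\nu_D=\mu_A+\mu_D+2Ms$, so
\begin{equation}
\label{eq:gap}
\Psi_A-\Psi_D=\big(\delta+2\beta^TMh,\ \ s^T(\Delta+4Mh)+h^T(\mu_A+\mu_D),\ \ 2\beta^Th,\ \ 4s^Th\big).
\end{equation}
Take
\[
h=\frac{\delta}{2}\left(\frac{\beta_u}{\|\beta_u\|^2}-\frac{\beta_m}{\|\beta_m\|^2}\right),\qquad
s=t\beta,\qquad t=\frac{h^T(\mu_A+\mu_D)}{\delta}.
\]
Since $\beta^Th=0$ and $2\beta^TMh=-\delta$, the first, third and fourth entries of \eqref{eq:gap} vanish. The second is $t(\delta-2\delta)+t\delta=0$.

For $j=m,u$, choose a subspace $L_j\subset V_j$ of dimension $d_j-2$ orthogonal to $\beta_j$ and $\Delta_j$. Vectors in $L_m+L_u$ are orthogonal to $h$, $Mh$ and $\Delta$, so adding them to $s$ does not change \eqref{eq:gap}. Hence we may take the affine spaces
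\[
\cM_j=\{(t\beta_j+h_j+v,\ t\beta_j-h_j+v):v\in L_j\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof for unequal costs]
For $j=m,u$, choose a subspace $W_j\subset V_j$ of dimension $d_j-1$ orthogonal to $\beta_j$. For unit vectors $e_j\in W_j$, take
\[
\theta_A=\beta_u+\sqrt{c_A}\,e_m+\sqrt{c_D}\,e_u,\qquad
\theta_D=\beta_u+\sqrt{c_D}\,e_m+\sqrt{c_A}\,e_u.
\]
Then $\nu_g=e_m/\sqrt{c_g}$, so in both groups
\[
\Psi_g=\big(0,\ \ 1,\ \ \|\beta_u\|^2,\ \ \|\beta_u\|^2+c_A+c_D\big).
\]
The pair $(\theta_{A,j},\theta_{D,j})$ depends only on $e_j$. As $e_j$ runs over the unit sphere of $W_j$, this pair runs over a sphere $\cM_j$ of dimension $d_j-2$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\begin{remark}
In case (1) the same computation finds \emph{all} solutions of $\Psi_A=\Psi_D$, including those described in \cite[Appendix C.2]{srs}. By \eqref{eq:gap}, $h$ must satisfy $\beta^Th=0$ and $2\beta^TMh=-\delta$, which define an affine space of dimension $d-2$. For each such $h$, with $t$ defined as above, the solutions are $s\in t\beta+\{h,\Delta+4Mh\}^\perp$. These two vectors are independent, because $h\ne0$ is orthogonal to $\beta$ while $\beta^T(\Delta+4Mh)=-\delta$. The solutions therefore form a smooth manifold of dimension $2d-4$.
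\end{remark}

\subsection{Proof of Theorem \ref{thm:both}}

\begin{lemma}
\label{lem:pairs}
Let $W$ be a Euclidean space of dimension $n\ge2$, and let $p,q\in W$. The set of pairs $(x,y)$ of unit vectors in $W$ with $p^Tx=q^Ty$ contains a nonempty smooth manifold of dimension $n-1$.
\end{lemma}

\begin{proof}
If $p=0$, fix a unit vector $y\perp q$ and let $x$ run over the unit sphere. Otherwise fix a unit vector $w\perp p$. Let $y$ run over the unit vectors for which $\tau=q^Ty/\|p\|$ lies in $(-1,1)$. This is an open subset of the sphere, and it is nonempty because it contains the unit vectors orthogonal to $q$. The graph of $x=\tau p/\|p\|+\sqrt{1-\tau^2}\,w$ over this subset is the required manifold.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:both}]
Let $W_j=V_j\cap\beta_j^\perp$ and $z=\beta_u/\|\beta_u\|^2-\beta_m/\|\beta_m\|^2$, so that $\beta^Tz=0$ and $\beta^TMz=-1$. For $\eta\in\R$, $a,b>0$ and unit vectors $e_{g,j}\in W_j$, put
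\[
\theta_A=t\beta+\eta z+a\,e_{A,m}+b\,e_{A,u},\qquad
\theta_D=t\beta-\eta z+b\,e_{D,m}+a\,e_{D,u}.
\]
In each sum the four terms are orthogonal. Thus $\|\theta_A\|=\|\theta_D\|$ and $\beta^T\theta_A=\beta^T\theta_D=t\|\beta\|^2$. The first entry of $\Psi_A-\Psi_D$ is
\[
\beta^T(\mu_A-\mu_D)+t\|\beta_m\|^2\big(c_A^{-1}-c_D^{-1}\big)-\eta\big(c_A^{-1}+c_D^{-1}\big),
\]
and we fix $\eta$ to make it zero. The second entry is
\begin{equation}
\label{eq:last}
\frac{a^2}{c_A}-\frac{b^2}{c_D}+\ell_m+\ell_u+K,
\end{equation}
where $K$ does not depend on $a$, $b$ or the unit vectors, and
\[
\ell_m=a\,\mu_A^Te_{A,m}-b\,\mu_D^Te_{D,m},\qquad
\ell_u=b\,\mu_A^Te_{A,u}-a\,\mu_D^Te_{D,u}.
\]

We first choose $a$ and $b$. If $d_j=2$, fix the pair $(e_{A,j},e_{D,j})$ arbitrarily, so that $\ell_j$ is linear in $(a,b)$. If $d_j\ge3$, replace $\ell_j$ by $0$ in \eqref{eq:last}. The result is $a^2/c_A-b^2/c_D$ plus an affine function of $(a,b)$. For large $b$ it is negative at $a=0$, and it tends to $+\infty$ with $a$. It therefore vanishes at some $a,b>0$, which we fix.

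For each $j$ with $d_j\ge3$, we now have $\ell_j=p^Te_{A,j}-q^Te_{D,j}$, where $p$ and $q$ are fixed multiples of the projections of $\mu_A$ and $\mu_D$ onto $W_j$. Lemma \ref{lem:pairs} gives a manifold of pairs $(e_{A,j},e_{D,j})$, of dimension $d_j-2$, on which $\ell_j=0$. For $d_j=2$, the single fixed pair is a manifold of dimension $0$. In either case, let $\cM_j$ be the image of this manifold under the injective affine map $(e_{A,j},e_{D,j})\mapsto(\theta_{A,j},\theta_{D,j})$. Then \eqref{eq:last} vanishes on $\cM_m\times\cM_u$, so $\Psi_A=\Psi_D$ there, and Proposition \ref{prop:moments} applies.
\end{proof}

\end{document}
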